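\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\Wass}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Ent}{Ent}

\title{Topological Convexity of Weight-Tied Mean-Field Transformers:\\
Approximate Linearization\\ and Contractibility of Sublevel Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

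\begin{document}
\maketitle

\begin{abstract}
We study the loss landscape of an infinitely deep transformer in which one block, made of softmax attention heads and a feed-forward network, is shared by all layers. Tokens and parameters are both described by probability measures. The velocity of the block is affine in the parameter measure, but its composition across depth is not. Liu and Herty asked whether a convex structure can be recovered by a reparameterization. We show that a homeomorphism recovers one, up to any prescribed error.

We assume that the token dimension is at least three, that the activation is Lipschitz and not affine, and that the inputs range over a compact, possibly infinite, family of continuous densities on a cube. Consider the map from parameter measures with finite third moment to the token evolutions that they generate. We prove that it is a uniform limit of homeomorphisms onto the convex set of all continuous families of evolutions of the inputs. For a continuous convex loss, the unregularized risk is therefore uniformly close to a convex functional after a change of variables, and all its nonempty strict sublevel sets are contractible. For every $N\ge2$, contractibility fails in an example with $N$ tokens.

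No coordinate is added to the tokens. Instead, an arbitrarily small fraction of them serves as a memory and a clock for the others. The results are topological: they give no bounds on the weights and do not assert convergence of gradient descent.
\end{abstract}

\section{Introduction}

In the mean-field description of a transformer, an input is a distribution $\mu$ of tokens and a block is a distribution $\rho$ of parameters. The block defines a velocity field, which transports the tokens through a depth variable $t\in[0,T]$. In the model of Liu and Herty \cite{liuherty}, the same $\rho$ acts at every depth, as in a looped transformer.

For a single layer the mean of the output is affine in $\rho$, so a convex loss gives a convex risk. The global convergence theorem of \cite{liuherty} rests on this fact. For the deep model that paper obtains a local result, and it singles out the gap between the two as its main open problem. In particular, it asks whether some convex structure persists under composition in depth, possibly in other coordinates.

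We answer this question for continuous changes of coordinates, up to an arbitrarily small error. The \emph{response} $\cR(\rho)$ of a block records, for every input $\mu$ in a family $\cK$ and every depth $t$, the joint law of the initial and the current position of a token. Let $\cY$ be the set of all continuous families of joint laws with the correct first marginal and initial value. No evolution equation is imposed on the elements of $\cY$, so $\cY$ is convex. We give it the uniform $\Wass_1$ distance, written $\|\gamma-\gamma'\|$. A risk has the form $\cL=\cJ\circ\cR$ for a loss functional $\cJ$ on $\cY$. Section~\ref{sec:model} contains the precise definitions.

\begin{theorem}\label{thm:main}
Let $d\ge3$ and $T>0$. Assume that the activation is Lipschitz and not affine, and that the inputs in $\cK$ have densities forming a nonempty compact subset of $C(\Omega)$, where $\Omega\subset\R^d$ is a cube. For the shared attention and feed-forward block \eqref{eq:field}, the response map $\cR:\Prob_3(\Theta)\to\cY$ has the following properties.
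\begin{enumerate}[label=(\roman*)]
\item For every $\eps>0$ there is a homeomorphism $\Psi:\cY\to\Prob_3(\Theta)$ such that
\[
\|\cR(\Psi(\gamma))-\gamma\|\le\eps\qquad\text{for all }\gamma\in\cY .
\]
\item If $\cJ:\cY\to\R$ is continuous, then $\Psi$ can be chosen so that also $|\cL\circ\Psi-\cJ|\le\eps$ on all of $\cY$. In particular, $\inf\cL=\inf\cJ$.
\item If $\cJ$ is continuous and convex, then $\{\rho:\cL(\rho)<c\}$ is contractible for every $c>\inf\cJ$.
\end{enumerate}
\end{theorem}

By (i), in suitable coordinates on the whole parameter space, the deep transformer is within $\eps$ of the identity map of a convex set. These coordinates do not depend on the labels or on the loss. Part (iii) involves no approximation. It excludes spurious valleys, that is, components of a strict sublevel set on which the risk stays away from its infimum. It also excludes holes of every dimension in these sets. Since $\cK$ may be infinite, the theorem covers population risks. There is no hypothesis on the tangent kernel, and neither the loss nor the depth has to be small.

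The proof has four parts.
\begin{enumerate}
\item A forcing term that knows the depth and the input can deform any compact family of responses along straight segments of $\cY$, up to a small error (Section~\ref{sec:open}).
\item Softmax heads without biases can approximate any continuous function of a nonzero query and of the mass ratios of finitely many outlying token clusters (Section~\ref{sec:read}).
\item The feed-forward network can form such clusters from an arbitrarily small fraction of the tokens, so that their masses encode the depth and the input. The shared block then generates the forcing term itself. This mechanism can be switched on continuously while the response barely changes (Section~\ref{sec:loop}).
\item Segments in $\cY$ therefore lift approximately to paths of blocks, continuously in families (Section~\ref{sec:lift}). The theory of Hilbert manifolds turns this lifting property into Theorem~\ref{thm:main} (Section~\ref{sec:main}).
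\end{enumerate}

\subsection{Related work}
The description of attention by measures goes back to \cite{sander,glpr}. Convexity in the parameter measure underlies the mean-field theory of shallow networks \cite{chizatbach,hrss}. For deep models whose layers have independent parameters, Lu et al.\ \cite{lu} and Gao et al.\ \cite{gao} obtain global optimality under universality and homogeneity hypotheses on the block. Barboni, de Hoop, Furuya and Peyr\'e \cite{barboni} prove convergence on finitely many inputs when the initial loss is small and the tangent kernel is injective. They relate injectivity to linear independence of cumulant generating functions. Lemma~\ref{lem:span} is a statement in the same spirit for a continuum of atomic measures.

Connectedness of sublevel sets has been studied by Freeman and Bruna \cite{freeman}, Venturi, Bandeira and Bruna \cite{venturi}, and Nguyen \cite{nguyen}. We borrow their strategy of first creating room in the network at almost constant output, and then interpolating outputs linearly. In those works the room comes from a wide hidden layer. Here the token dimension is fixed and the weights are tied, and we find the room in the token distribution.

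Universal approximation and interpolation by transformers are treated in \cite{yun,furuya,grr,fnc,marcotte}. These results construct a network for a given target. Theorem~\ref{thm:main} requires a construction that uses a single block, starts from an arbitrary given block, and depends continuously on it. In Gromov's language \cite{gromov}, this is a parametric $h$-principle. For autonomous neural ODEs, Liu, L\"u and Zuazua \cite{llz} prove exact finite interpolation and an obstruction to uniform approximation. Their obstruction does not apply here, because we allow errors on a small fraction of the tokens.

Moving small cubes by diffeomorphisms, as in Section~\ref{sec:open}, is a classical technique; see \cite{brenier,ruiz}. Scratch memory and program counters appear in the looped transformers of \cite{giannou}, where they are supplied with the input. Our outlying clusters also resemble the attention sinks of \cite{xiao}. We know of no earlier result that determines the homotopy type of the sublevel sets of the population risk of a deep transformer.

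\section{The Model: A Shared Block and Its Response}\label{sec:model}

We write $B_R$ for the closed ball of radius $R$ in $\R^d$, and $\Prob_q$ for the probability measures with finite $q$-th moment, with the distance $\Wass_q$. Without loss of generality, $\Omega=[-R_0,R_0]^d$ is taken to be centered at the origin: the proofs use its position only through the bound $|x_k|\le R_0$.

\subsection{The shared block}
A \emph{unit} consists of an attention head and a feed-forward network of some fixed hidden width. Its parameter is $\theta=(Q,K,V,W_1,b_1,W_2,b_2)\in\Theta=\R^p$, with $Q,K,V\in\R^{d\times d}$. Its output is $U(x,\mu,\theta)=A(x,\mu,\theta)+F(x,\theta)$, where
\[
A(x,\mu,\theta)=\frac{\int e^{\langle Qx,Ky\rangle/\sqrt d}\,Vy\,d\mu(y)}{\int e^{\langle Qx,Ky\rangle/\sqrt d}\,d\mu(y)},
\qquad F(x,\theta)=W_2\,\sigma(W_1x+b_1)+b_2 .
\]
For $a\in\R$, let $\mathsf m_a:\Theta\to\Theta$ multiply the output weights $(V,W_2,b_2)$ by $a$. This multiplies $U$ by $a$. A block $\rho\in\Prob_3(\Theta)$ defines the velocity field
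\begin{equation}\label{eq:field}
v_\rho(x,\mu)=\int_\Theta U(x,\mu,\theta)\,d\rho(\theta)=A_\rho(x,\mu)+F_\rho(x).
\end{equation}
This is the model of \cite{liuherty} with the feed-forward weights included in $\theta$. We use third moments because the Lipschitz constant of a head is cubic in $\theta$.

The forward pass of a velocity field $v$ on an input $\mu\in\Prob(\Omega)$ is
\begin{equation}\label{eq:flow}
\dot X_t(x)=v(X_t(x),\mu_t),\qquad \mu_t=(X_t)_\#\mu,\qquad X_0(x)=x\in\Omega .
\end{equation}
The token law then solves $\partial_t\mu_t+\nabla\cdot(\mu_t\,v(\cdot,\mu_t))=0$.

\subsection{Responses and risks}
Let $\cY$ be the set of continuous maps $\gamma:\cK\times[0,T]\to\Prob_1(\Omega\times\R^d)$ such that $\gamma(\mu,t)$ has first marginal $\mu$ and $\gamma(\mu,0)=(\id,\id)_\#\mu$. Put
\[
\|\gamma-\gamma'\|=\sup_{\mu\in\cK,\ t\in[0,T]}\Wass_1\big(\gamma(\mu,t),\gamma'(\mu,t)\big).
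\]
By Kantorovich--Rubinstein duality, this distance is induced by a norm. The response of $v$ is $\cR[v](\mu,t)=(\id,X_t)_\#\mu$, and we write $\cR(\rho)=\cR[v_\rho]$.

The main example of a risk is the mean readout of \cite{liuherty},
\begin{equation}\label{eq:readout}
\cL(\rho)=\mathbb E\,\ell\Big(\int x\,d\mu_T(x),\,y\Big).
\end{equation}
Here $(\mu,y)$ is a random pair with $\mu\in\cK$, the loss $\ell(\cdot,y)$ is convex, and $\mathbb E|\ell(x,y)|<\infty$ for each $x$. The corresponding $\cJ$ is continuous and convex. Its infimum is the infimum of the risk over all continuous predictors $\cK\to\R^d$. For the square loss this is the Bayes risk. Other continuous convex functionals come from the $\Wass_1$ distance of $\mu_T$ to a target law, from Lipschitz tokenwise losses, and from integrals of these over the depth.

\section{Assumptions and A Priori Estimates}

The following assumptions are in force throughout, except in Proposition~\ref{prop:finite}.

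\begin{assumption}[Architecture]\label{ass:arch}
$d\ge3$, and $\sigma:\R\to\R$ is Lipschitz and not affine.
\end{assumption}

\begin{assumption}[Inputs]
The elements of $\cK$ are probability measures on $\Omega$ whose densities form a nonempty compact subset of $C(\Omega)$.
\end{assumption}

\begin{lemma}[Regularity of the velocity]\label{lem:reg}
Let $\rho$ range over a compact subset of $\Prob_3(\Theta)$, and let $R>0$.
\begin{enumerate}[label=(\roman*)]
\item There is $C$, independent of $R$, such that $F_\rho$ is $C$-Lipschitz, $|F_\rho(0)|\le C$, and $A_\rho(\cdot,\mu)$ is bounded by $CR$ and $CR^2$-Lipschitz on $\R^d$ for all $\mu\in\Prob(B_R)$.
\item There is $\Lambda$ such that, for $x,\tilde x\in B_R$, $\mu\in\Prob(\Omega)$ and Borel maps $X,\tilde X:\Omega\to B_R$,
\begin{equation}\label{eq:lip}
|v_\rho(x,X_\#\mu)-v_\rho(\tilde x,\tilde X_\#\mu)|\le\Lambda\big(|x-\tilde x|+\|X-\tilde X\|_\infty\big).
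\end{equation}
\item $A_\rho(x,\mu)$ and $F_\rho(x)$ are uniformly continuous in $(\rho,x,\mu)$ for $x\in B_R$ and $\mu\in\Prob(B_R)$. On the same set, each single head is Lipschitz in $\mu$ with respect to $\Wass_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
A head is the expectation of $Vy$ under an exponential tilt of $\mu$, so it is bounded by $|V|R$. Differentiate it along the segment from $(x,X)$ to $(\tilde x,\tilde X)$. The derivative is the tilted expectation of $V(\tilde X-X)$, plus the tilted covariance of $Vy$ with the derivative of the exponent. It is at most
\[
|V|\,\|X-\tilde X\|_\infty+|V||Q||K|\,R\,\big(R|x-\tilde x|+\max(|x|,|\tilde x|)\,\|X-\tilde X\|_\infty\big).
\]
Integrating against $\rho$ gives the bounds on $A_\rho$ in (i) and (ii). Those on $F_\rho$ are immediate. The integrands in (iii) are continuous and bounded by $C_R(1+|\theta|^2)$, so their integrals are continuous on a compact set. Finally, a head is a quotient of integrals of Lipschitz functions, with denominator bounded below.
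\end{proof}

By a \emph{field} we mean the sum of some $v_\rho$, a finite linear combination of units, and a locally Lipschitz function of $x$ with linear growth.

\begin{lemma}[Forward pass]\label{lem:stab}
For every field $v$, equation \eqref{eq:flow} has a unique solution, and $\cR[v]\in\cY$. Suppose that its trajectories stay in $B_{R-1}$ and that $v$ satisfies \eqref{eq:lip}. If another field is within $\delta$ of $v$ on $B_R\times\Prob(B_R)$, and $\delta Te^{2\Lambda T}<1$, then the two flows differ by at most $\delta Te^{2\Lambda T}$. In particular, $\cR:\Prob_3(\Theta)\to\cY$ is continuous.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:reg}, \eqref{eq:flow} is a locally Lipschitz ODE with linear growth in $C(\Omega;\R^d)$. The comparison is Gr\"onwall's inequality, applied up to the first exit from $B_R$. Replacing $\mu$ by $\mu'$ moves $X_\#\mu$ by at most $R\|\mu-\mu'\|_{L^1}$ in $\Wass_1$. The same comparison and Lemma~\ref{lem:reg}(iii) therefore give continuity in $\mu$ and in $\rho$.
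\end{proof}

\begin{lemma}[Approximation in families]\label{lem:family}
Let $\mathcal S\ni0$ be a compact subset of a normed space, contained in the closed span of a set $\mathcal D$. For every $\eta>0$ there are finitely many $f_k\in\mathcal D$ and continuous $a_k:\mathcal S\to\R$ such that $a_k(0)=0$ and $\|f-\sum_ka_k(f)f_k\|\le\eta$ for all $f\in\mathcal S$.
\end{lemma}

\begin{proof}
Cover $\mathcal S$ by finitely many balls of radius $\eta/4$, and approximate their centers within $\eta/4$ from the span of $\mathcal D$. A partition of unity combines these into a continuous approximation with error at most $\eta/2$. Subtract its value at $0$.
\end{proof}

\section{Open-Loop Control of the Token Dynamics}\label{sec:open}

Until the end of Section~\ref{sec:lift} we fix a compact metric space $Z$ and continuous maps $z\mapsto\rho_z\in\Prob_3(\Theta)$ and $z\mapsto\gamma_z\in\cY$. Our aim is to follow the segments
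\[
\gamma_{z,\tau}=(1-\tau)\,\cR(\rho_z)+\tau\gamma_z,\qquad \tau\in[0,1].
\]
Choose $\chi\in C_c^\infty(\R^d)$ equal to $1$ on a ball that contains all trajectories of all $v_{\rho_z}$, and put $v_z=A_{\rho_z}+\chi F_{\rho_z}$. Every convex combination of $v_z$ and $v_{\rho_z}$ has response $\cR(\rho_z)$.

\begin{proposition}[Open-loop control]\label{prop:open}
For every $\eps>0$ there is a forcing $g_{z,\tau}(\mu,t,x)\in\R^d$ with the following properties. It is jointly continuous, it is Lipschitz and compactly supported in $x$ uniformly in the other variables, and $g_{z,0}=0$. The solution of
\begin{equation}\label{eq:ideal}
\dot{\bar X}_t=v_z\big(\bar X_t,(\bar X_t)_\#\mu\big)+g_{z,\tau}(\mu,t,\bar X_t),\qquad \bar X_0=\id,
\end{equation}
satisfies $\Wass_1\big((\id,\bar X_t)_\#\mu,\gamma_{z,\tau}(\mu,t)\big)\le\eps$ for all $z,\tau,\mu,t$.
\end{proposition}

\begin{proof}
Let $X_t$ be the flow of $v_z$. By Lemma~\ref{lem:reg}(i), the maps $X_t$ are uniformly bi-Lipschitz. The measures $\nu=(X_t)_\#\mu$ thus have uniformly bounded densities, supported in a common cube $\Omega_1$. The measure $\gamma'=(X_t\times\id)_\#\gamma_z(\mu,t)$ has first marginal $\nu$ and depends continuously on $(z,\mu,t)$.

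Fix $\delta>0$. Let $\bar\tau=\tau\chi_0(t)$, where $\chi_0:[0,T]\to[0,1]$ is smooth, vanishes at $0$, and equals $1$ outside a short initial interval. Since $\cR(\rho_z)$ and $\gamma_z$ agree at $t=0$, we can arrange that replacing $\tau$ by $\bar\tau$ moves $\gamma_{z,\tau}(\mu,t)$ by at most $\delta$. We construct diffeomorphisms $\psi=\psi_{z,\tau,\mu,t}$, equal to the identity when $\bar\tau=0$, such that
\begin{equation}\label{eq:shuffle}
\Wass_1\big((\id,\psi)_\#\nu,\ (1-\bar\tau)(\id,\id)_\#\nu+\bar\tau\gamma'\big)\le C\delta
\end{equation}
with an absolute constant $C$.

{\bf Step 1: Quotas.} Partition $\Omega_1$ into cubes $D_a$ of diameter at most $\delta$, with centers $x_a$. The measures $\gamma'$ form a compact subset of $\Prob_1$. Hence there are finitely many points $y_j$ and a continuous partition of unity $(\chi_j)_{j\ge1}$ on $\R^d$ such that $\sum_j\int\chi_j(y)|y-y_j|\,d\gamma'(x,y)\le\delta$ for all of them. Put
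\[
m_{aj}=\int 1_{D_a}(x)\chi_j(y)\,d\gamma'(x,y),\qquad M_{aj}=m_{a1}+\dots+m_{aj},\qquad M_{a0}=0 .
\]
Fix an open ball $B$ containing $\Omega_1$ and the closed balls of radius $2\delta$ about the $y_j$.

{\bf Step 2: Elementary moves.} Let $\eta>0$. Choose finitely many disjoint closed cubes $C_i$, each inside some $D_a$, such that every $\nu$ gives mass at most $\eta$ to each $C_i$ and to the complement of their union. No ball of radius $2\delta$ is covered by the $C_i$. So we can choose small closed cubes $C_{ij}$ within distance $2\delta$ of $y_j$, disjoint from each other and from all the $C_i$.

For each $(i,j)$ there is a smooth isotopy $(\phi^{ij}_s)_{s\in[0,1]}$, supported in $B$, with $\phi_0^{ij}=\id$ and $\phi^{ij}_1(C_i)\subset C_{ij}$, which fixes all $C_{i'}$ and $C_{i'j'}$ with $i'\ne i$ pointwise. To obtain it, shrink $C_i$ inside a slightly larger cube and then slide it along an arc. The arc exists because the complement in $B$ of finitely many disjoint closed cubes is connected.

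{\bf Step 3: Allocation.} For $C_i\subset D_a$, let $u_i$ be the total $\nu$-mass of the cubes $C_{i'}\subset D_a$ with $i'\le i$. Both $u_i$ and $M_{aj}$ are continuous in $(z,\mu,t)$, because $\nu$ does not charge boundaries of cubes. Replace them by mollifications in $t$ that differ from them by at most $\eta$. Take a smooth $\omega:\R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[\eta,\infty)$, and set
\[
s_{ij}=\omega(u_i-\bar\tau M_{a,j-1})\,\omega(\bar\tau M_{aj}-u_i).
\]
Let $\psi$ be the composition of all $\phi^{ij}_{s_{ij}}$ in a fixed order. If $\bar\tau=0$, then $\psi=\id$.

Suppose that $u_i$ is at distance at least $\eta$ from all the numbers $\bar\tau M_{aj}$. If $\bar\tau M_{a,j-1}<u_i<\bar\tau M_{aj}$ for some $j$, then $\psi(C_i)\subset C_{ij}$. Otherwise $\psi$ fixes $C_i$. The points not covered by this description have total mass $O(\eta)$ and stay in $B$; here $O(\cdot)$ may depend on $\delta$. Up to errors $O(\eta)$, the map $\psi$ thus sends mass $\bar\tau m_{aj}$ from $D_a$ to within $2\delta$ of $y_j$, and leaves mass $(1-\bar\tau)\nu(D_a)$ in place. Both measures in \eqref{eq:shuffle} are therefore within $C\delta+O(\eta)$ of
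\[
\sum_a(1-\bar\tau)\nu(D_a)\,\delta_{(x_a,x_a)}+\sum_{a,j}\bar\tau m_{aj}\,\delta_{(x_a,y_j)} .
\]
Taking $\eta$ small proves \eqref{eq:shuffle}.

{\bf Step 4: The forcing.} Put $\bar X_t=\psi\circ X_t$. Pushing \eqref{eq:shuffle} forward by $X_t^{-1}\times\id$ gives the required estimate when $\delta$ is small. The maps $\bar X_t$ solve \eqref{eq:ideal} with
\[
g_{z,\tau}(\mu,t,\cdot)=\big(\partial_t\psi+D\psi\;v_z(\cdot,\nu)\big)\circ\psi^{-1}-v_z\big(\cdot,(\bar X_t)_\#\mu\big).
\]
We multiply this by a cutoff equal to $1$ on $B$. The stated regularity follows from Lemma~\ref{lem:reg} and the continuity of $s_{ij}$ and $\partial_ts_{ij}$.
\end{proof}

\section{Reading a Memory by Attention}\label{sec:read}

The forcing $g$ depends on the depth and on the input, whereas a shared block sees only the current token law. In this section we show how attention can read information placed in that law.

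Write $x=(x',u)\in\R^{d-1}\times\R$ and call $u$ the height. For $n\ge2$, put
\[
\kappa=\frac1{6n},\qquad \cC=[\kappa/2,3\kappa]^n,\qquad \zeta_0=0,\qquad \zeta_i=(1,\pi^{-i},0,\dots,0)\in\R^{d-1}\quad(1\le i\le n).
\]
For $\Xi\in\R^{(d-1)\times d}$ and $w\in\cC$, define
\[
\varphi_\Xi(x,w)=\frac{\sum_{i=1}^nw_ie^{\langle\Xi x,\zeta_i\rangle}}{1+\sum_{i=1}^nw_ie^{\langle\Xi x,\zeta_i\rangle}} .
\]

\begin{lemma}[Density of softmax features]\label{lem:span}
For every compact $\mathcal X\subset\R^d\setminus\{0\}$, the functions $\varphi_\Xi$ span a dense subspace of $C(\mathcal X\times\cC)$.
\end{lemma}

\begin{proof}
Suppose that a nonzero signed measure $\varpi$ on $\mathcal X\times\cC$ annihilates all $\varphi_\Xi$. For a multi-index $\alpha\ne0$, set
\[
\varpi_\alpha(dx)=\int_\cC w^\alpha\,\varpi(dx,dw),\qquad c_\alpha=(-1)^{|\alpha|-1}\frac{|\alpha|!}{\alpha!},\qquad I_\alpha(x)=\Big(\sum_i\alpha_i\zeta_i\Big)x^\top .
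\]
Since $\sum_iw_i\le1/2$ on $\cC$, we have $\sum_{|\alpha|=k}|c_\alpha|\,\|\varpi_\alpha\|\le2^{-k}\|\varpi\|$. Moreover $|I_\alpha|\le C|\alpha|$ on $\mathcal X$. Thus $\Pi=\sum_\alpha c_\alpha(I_\alpha)_\#\varpi_\alpha$ is a finite signed measure with an exponential moment. By the geometric series, its Laplace transform at small $\Xi$ equals $\int\varphi_\Xi\,d\varpi=0$. Hence $\Pi=0$.

Call $\alpha$ primitive if its entries have greatest common divisor $1$. Let $\alpha$ be primitive and suppose that $I_\alpha(x)=I_{\tilde\alpha}(\tilde x)$ with $x\ne0$. The first two rows of this identity give
\[
|\alpha|x=|\tilde\alpha|\tilde x,\qquad \sum_i\frac{\alpha_i}{|\alpha|}\pi^{-i}=\sum_i\frac{\tilde\alpha_i}{|\tilde\alpha|}\pi^{-i}.
\]
As $\pi$ is transcendental, $\tilde\alpha=k\alpha$ and $\tilde x=x/k$ for an integer $k\ge1$. Let $r_0>0$ be the minimum of $|x|$ on the support of $\varpi$, and let $\mathcal X_0\subset\mathcal X\cap\{|x|<2r_0\}$ be a Borel set. For $k\ge2$, the set $\mathcal X_0/k$ lies in $\{|x|<r_0\}$. Therefore
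\[
0=\Pi(I_\alpha(\mathcal X_0))=\sum_{k\ge1}c_{k\alpha}\,\varpi_{k\alpha}(\mathcal X_0/k)=c_\alpha\,\varpi_\alpha(\mathcal X_0).
\]
So $\varpi(\mathcal X_0\times\cdot)$ annihilates every monomial with a primitive exponent.

These monomials span a dense subspace of $C(\cC)$. Indeed, $\alpha$ is primitive whenever $\alpha_2\ge1$ and $\alpha_1\equiv1\pmod{\alpha_2}$. Since $w_1>0$, the products of $w_1$ with polynomials in $w_1^{\alpha_2}$ approximate every continuous function of $w_1$. The closed span thus contains $w_2$ times every polynomial, and $w_2>0$. We conclude that $\varpi$ vanishes on $\{|x|<2r_0\}$, contrary to the definition of $r_0$.
\end{proof}

Fix $D>1$ and define the \emph{stations} $\xi_i=(\zeta_i,D)$ for $0\le i\le n$, and $\xi_-=(0,-D)$. We say that a probability measure $\mu$ \emph{stores} $w\in\cC$ at level $m>0$ if
\[
\mu=m_0\Big(\delta_{\xi_0}+\sum_{i=1}^nw_i\delta_{\xi_i}\Big)+m_-\delta_{\xi_-}+\mu^{\rm rest},\qquad m_0,m_-\ge m,
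\]
where $\mu^{\rm rest}\ge0$ is supported in $\{|u|\le D-1\}$.

\begin{proposition}[Reading heads]\label{prop:read}
Let $\Omega^*$ be a compact cube and let $r,m,\eta>0$. Let $b_{z,\tau}(w,x)\in\R^d$ be continuous on $Z\times[0,1]\times\cC\times\Omega^*$, with $b_{z,0}=0$. There is a finite combination of heads
\begin{equation}\label{eq:heads}
\cA_{z,\tau}=\sum_ka_k(z,\tau)\,A(\cdot,\cdot,\theta_k),\qquad a_k\text{ continuous},\quad a_k(z,0)=0,
\end{equation}
such that $|\cA_{z,\tau}(x,\mu)-b_{z,\tau}(w,x)|\le\eta$ whenever $x\in\Omega^*$, $|x|\ge r$, and $\mu\in\Prob(\Omega^*)$ stores $w$ at level $m$.
\end{proposition}

\begin{proof}
By Lemmas~\ref{lem:family} and \ref{lem:span}, it suffices to approximate one function $a\,\varphi_\Xi(x,w)$, with $a\in\R^d$, uniformly over these $x,\mu,w$.

Let $\mathbf n_k=(1,k,\dots,k^{d-1})$ for $1\le k\le J$. Any $d$ of these vectors are linearly independent. By compactness there is $c_J>0$ such that, for $|x|\ge r$, at most $d-1$ indices satisfy $|\langle\mathbf n_k,x\rangle|<c_J$. Let $\theta_k^\pm$ be the head with
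\[
K=I,\qquad Qx=\sqrt d\,\big(\Xi x,\ \pm L\langle\mathbf n_k,x\rangle\big),\qquad Vy=a\,\langle e_1,y\rangle .
\]
Suppose that $|\langle\mathbf n_k,x\rangle|\ge c_J$. One of the two heads puts all but $O(m^{-1}e^{-Lc_J})$ of its weight on the stations at height $D$. As $L\to\infty$, its output tends uniformly to $a\,\varphi_\Xi(x,w)$. The other head concentrates in the same way on $\xi_-$, and its output tends to $0$. For the remaining indices, the outputs are bounded independently of $J$ and $L$. Hence
\[
\frac1J\sum_{k=1}^J\big(A(x,\mu,\theta_k^+)+A(x,\mu,\theta_k^-)\big)
\]
is the required approximation, once $J$ and then $L$ are large.
\end{proof}

\section{Closing the Loop with a Shared Block}\label{sec:loop}

We now make the block write its own memory. A strong field acts inside thin vertical columns and carries their tokens to the stations. Some columns empty at once and record the input. Others empty after prescribed delays and record the depth. Since $d\ge3$, most tokens never come near a column.

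\begin{theorem}[Autonomous realization of the forcing]\label{thm:loop}
Let $g$ and $\bar X$ be as in Proposition~\ref{prop:open}, and let $\eps\in(0,1)$. There are a locally Lipschitz $E:\R^d\to\R^d$ with linear growth and heads $\cA_{z,\tau}$ of the form \eqref{eq:heads} with the following property. Let $s,\tau\in[0,1]$ with $\tau=0$ or $s=1$. Then the flow $X$ of $v_z+sE+\cA_{z,\tau}$ satisfies
\[
\int|X_t-\bar X_t|\,d\mu\le\eps\qquad\text{for all }z\in Z,\ \mu\in\cK,\ t\in[0,T].
\]
\end{theorem}

\begin{proof}
All choices below are uniform in $z,\tau,\mu$. Choose $R_1$ with $|\bar X_t|\le R_1-1$ on $\Omega$. Let $\Lambda$ be a Lipschitz constant of $g$ in $x$ for which $v_z$ also satisfies \eqref{eq:lip} on $B_{R_1}$. Put
\[
M=1+\sup|g|+\sup\{|v_z(x,\nu)|:\ z\in Z,\ x\in\R^d,\ \nu\in\Prob(B_{R_1})\}.
\]
This is finite because of the cutoff $\chi$. Fix $\delta\in(0,1)$ with $(2T+1)\delta e^{3\Lambda T}\le\eps/2$. We will choose, in this order, a code, the positions of the columns, their width $r$, the heads, a tolerance $\eta$, and a speed $S$.

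\medskip
{\bf Step 1: The code.} An orthant is a set $O=\{x:x_k>o_k\text{ for all }k\}$; we call $o_d$ its bottom. Given orthants $O_2,\dots,O_n$, define
\[
w^*(\mu,t)=\kappa\,\big(1+t/T,\ 1+\mu(O_2),\ \dots,\ 1+\mu(O_n)\big)\in\cC .
\]
The pairs $((\mu,t),(\mu',t'))$ with $\sup_{z,\tau,x}|g_{z,\tau}(\mu,t,x)-g_{z,\tau}(\mu',t',x)|\ge\delta$ form a compact set. Each such pair is separated by the depth or by the mass of some orthant. We can therefore choose the orthants and $\delta_1>0$ so that the two codes of every such pair are more than $4\delta_1$ apart in the maximum norm.

Take a finite $\delta_1$-net $w^*(\mu^k,t^k)$ of the set of codes. Take continuous $\psi_k\ge0$ on $\cC$, supported within $3\delta_1$ of the $k$-th point, such that $\sum_k\psi_k\le1$, with equality within distance $\delta_1$ of the set of codes. Put $b_{z,\tau}(w,x)=\sum_k\psi_k(w)\,g_{z,\tau}(\mu^k,t^k,x)$. Then $b$ is bounded by $\sup|g|$ and $\Lambda$-Lipschitz in $x$, we have $b_{z,0}=0$, and
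\begin{equation}\label{eq:decode}
|w-w^*(\mu,t)|_\infty\le\delta_1\quad\Longrightarrow\quad \sup_x|b_{z,\tau}(w,x)-g_{z,\tau}(\mu,t,x)|\le\delta .
\end{equation}

\medskip
{\bf Step 2: The columns.} Fix an integer $J\ge\max(10,1/\delta_1)$, and put
\[
t_k=kT/J,\qquad c=J(R_0+MT+3)/T .
\]
A \emph{column} is a set $\{|x'-p_j|<r_j\}$, where $p_j$ is an interior point of the base of $\Omega$ and $r_j=\varrho_jr$ with $0<\varrho_j\le1/2$. Let $f$ be the density of $\mu$, extended by zero. As $r\to0$, the mass of the column above height $o_d$, divided by $r^{d-1}$, tends to $\omega_{d-1}\varrho_j^{d-1}\int_{o_d}^\infty f(p_j,u)\,du$, where $\omega_{d-1}$ is the volume of the unit ball. The convergence is uniform on $\cK$ by equicontinuity.

Riemann sums now give, for any orthant $O$ and weight $a\in(0,1]$, a finite \emph{bundle} of columns with the following property. For all small $r$ and all $\mu\in\cK$, its mass above the bottom of $O$ differs from $ar^{d-1}\mu(O)$ by at most $ar^{d-1}/J$. We call the bundle \emph{full} if $O\supset\Omega$. Each column receives a gate height $h_j$ and a destination. We use these bundles:
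\begin{enumerate}[label=(\alph*)]
\item a full bundle of weight $1$ with destination $\xi_0$, and for $1\le i\le n$ a full bundle of weight $\kappa$ with destination $\xi_i$, all with gate $-R_0-1$;
\item for $2\le i\le n$, a bundle of weight $\kappa$ for $O_i$, with destination $\xi_i$ and gate at the bottom of $O_i$;
\item a full bundle of weight $1$ with destination $\xi_0$ and gate $R_0+1$, so that all its tokens start below the gate;
\item for $1\le k\le J$, a full bundle of weight $\kappa/J$, with destination $\xi_1$ and gate $ct_k$.
\end{enumerate}
The columns in (a)--(c) are \emph{sampling columns}, and those in (d) are \emph{clock columns}. We choose the points $p_j$ distinct from each other and from $\zeta_0,\dots,\zeta_n$.

There is a compactly supported smooth vector field $G_1$ on $\R^{d-1}$, equal to $\zeta_i-x'$ near each $\zeta_i$, such that $p_j$ is attracted to $\zeta_i$ whenever column $j$ has destination $\xi_i$. Indeed, start from a field equal to $\zeta_i-x'$ on disjoint balls about the $\zeta_i$. Since $d-1\ge2$, some compactly supported diffeomorphism, equal to the identity near the $\zeta_i$, carries each $p_j$ into the appropriate ball. Pull the field back by it.

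Choose $h\ge R_1$ such that $h\ge|h_j|+3$ for all $j$ and $G_1$ is supported in $(-h,h)^{d-1}$. Define the stations with $D=h+5$.

\medskip
{\bf Step 3: The transport field.} Let $r$ be small. Then the discs $\{|x'-p_j|\le2r_j\}$ are disjoint, are at distance more than $r$ from the origin, and lie in the appropriate basins of $G_1$. Let $G_0$ be a Lipschitz vector field supported in these discs and radial in each. We take it to point strictly inward for $0<|x'-p_j|<r_j$, and strictly outward for $r_j<|x'-p_j|<2r_j$. Let $\chi_j:\R^{d-1}\to[0,1]$ be a smooth cutoff, equal to $1$ for $|x'-p_j|\le r_j/4$ and to $0$ for $|x'-p_j|\ge r_j/2$.

Write $[u]_a^b$ for the point of $[a,b]$ nearest to $u$. Put $P(u)=[u]_{-h}^h-u$, acting coordinatewise on vectors. Let $q_j(u)=[u-h_j]_{-3}^3$ for sampling columns and $q_j(u)=[u-h_j]_0^3$ for clock columns. Define $\Gamma=(\Gamma',\Gamma_d)$ by
\begin{align*}
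\Gamma'(x)&=P(x')+\big[h+3-|u|\big]_0^1\,G_0(x')+[u-h-3]_0^1\,G_1(x')-[-u-h-3]_0^1\,x',\\
\Gamma_d(x)&=\begin{cases}P(u)+\sum_j\chi_j(x')q_j(u),&|u|\le h+1,\\ \pm D-u,&\pm u\ge h+2,\end{cases}
\end{align*}
with $\Gamma_d$ interpolated affinely in $u$ across the two remaining strips. Near each station $\xi$ we have $\Gamma(x)=\xi-x$.

Every point of column $j$ with $h_j<u\le h$ is attracted by $\Gamma$ to the destination of the column. Indeed, its orbit stays above the gate, and $x'$ tends to $p_j$ as long as $u\le h+2$. Where $\chi_j=1$, we have $\Gamma_d>0$ for $h_j<u<D$. So the orbit passes height $h+2$, after which $u$ increases to $D$. Above height $h+3$, the component $x'$ follows an orbit of $G_1$. In the same way, every point of a sampling column with $-h\le u<h_j$ is attracted to $\xi_-$.

For a large constant $S$, set
\[
E(x)=S\,\Gamma(x)+c\sum_{j\ \rm clock}\chi_j(x')\,e_d .
\]
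Each component of $\Gamma$ satisfies $\operatorname{sign}(x_k)\Gamma_k(x)\le-1$ when $|x_k|\ge D+1$. If $\tau=0$, Lemma~\ref{lem:reg}(i) and Gr\"onwall's inequality therefore confine all tokens to a cube $\Omega^*\supset[-D-1,D+1]^d$, centered at the origin, that does not depend on $r$, $S$ or $s$.

Let $\cA_{z,\tau}$ be given by Proposition~\ref{prop:read} for $b$, $\Omega^*$ and $r$, with level $r^{d-1}/2$ and accuracy $r^2/(2T)$.

\medskip
{\bf Step 4: The memory is written.} In this step $s=1$. While the tokens lie in $2\Omega^*$, their velocities differ from $S\Gamma$ by a quantity bounded independently of $S$. For large $S$ they therefore stay in $\Omega^*$. Fix $\eta>0$ with $\eta<\min_jr_j/2$ and $c\eta\le1$. For large $S$, a token starting at $(x',u)\in\Omega$ behaves as follows.
\begin{enumerate}[label=(T\arabic*)]
\item If $|x'-p_j|\ge r_j+\eta$ for all $j$, its height stays in $[-h-1,h+1]$.
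\item Let $|x'-p_j|\le r_j-\eta$ and $|u-h_j|\ge\eta$ for a sampling column $j$. From time $\eta$ on, the token is within $\eta$ of its destination if $u>h_j$, and within $\eta$ of $\xi_-$ if $u<h_j$.
\item Let $|x'-p_j|\le r_j-\eta$ for a clock column $j$, and let $t^+\le\infty$ be the first time the token reaches height $h_j+1$. Until $t^+$ it stays in the column, at height at least $-h-1$, and $\chi_j=1$ along it during $[\eta,t^+]$. From time $t^++\eta$ on, it is within $\eta$ of $\xi_1$.
\end{enumerate}
For (T1), note that $\Gamma$ points strictly into the region $\{|u|\le h+1,\ |x'-p_j|\ge r_j+\eta\text{ for all }j\}$ along each face of its boundary. The statements up to time $t^+$ in (T3) follow likewise, since $G_0$ points inward and $\Gamma_d=1$ at height $-h-1$ in a clock column. For the statements about stations, rescale time by $S$, so that the token solves $\dot x=\Gamma(x)+O(1/S)$. It starts in a fixed compact subset of a basin of attraction. By continuous dependence, it reaches a small ball about the station in bounded rescaled time. It cannot leave this ball, because $\Gamma(x)=\xi-x$ there.

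Define $\hat\mu_t$ by rounding the positions of the tokens. A token that started in a sampling column is placed at its destination if it started above the gate, and at $\xi_-$ otherwise. A token that started in a clock column is placed at $\xi_1$ once it has reached height $h_j+1$. For every other token, the height is truncated to $[-h-1,h+1]$.

By Step 2 and $J\ge10$, the measure $\hat\mu_t$ stores some $w(t)\in\cC$ at level $r^{d-1}/2$, whatever the arrival times of the clock tokens. The tokens not covered by (T1)--(T3) have mass $O(\eta)$, so $\int_0^T\Wass_1(\mu_t,\hat\mu_t)\,dt=O(\eta)$. The heads are already fixed and are Lipschitz in $\Wass_1$. Put $b_t=b_{z,\tau}(w(t),\cdot)$. For small $\eta$ we obtain
\begin{equation}\label{eq:readerr}
\int_0^T\sup_{x\in\Omega^*,\ |x|\ge r}|\cA_{z,\tau}(x,\mu_t)-b_t(x)|\,dt\le r^2 .
\end{equation}
If $\tau=0$, then \eqref{eq:readerr} holds for every $s$ with $b_t=0$. From now on we treat both cases together.

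\medskip
{\bf Step 5: Most tokens avoid the columns.} Let $\Sigma$ be the union of the vertical lines through the origin and through the points $p_j$. Let $Y_t$ be the flow of $v_z(\cdot,\mu_t)+b_t$, where $\mu_t$ is the actual token law. This vector field is bounded and Lipschitz with a constant $C_1$ that does not depend on $r$, $\eta$ or $S$. Thus the measures $(Y_t)_\#\mu$ have uniformly bounded densities and supports. Put
\[
\mathcal G=\{x\in\Omega:\ \operatorname{dist}(Y_t(x),\Sigma)>2r\text{ for all }t\in[0,T]\}.
\]
If $x\notin\mathcal G$, then $Y_t(x)$ is within $(2+C_1)r$ of $\Sigma$ at some time $t\in r\mathbb Z\cap[0,T]$. Since $d\ge3$,
\begin{equation}\label{eq:bad}
\mu(\Omega\setminus\mathcal G)\le C(T/r+1)\,r^{d-1}\le C_2r,
\end{equation}
with $C_2$ independent of $r$, $\eta$ and $S$.

Let $\Delta(t)=\sup_{\mathcal G}|X_t-\bar X_t|$, and let $[0,t^*]$ be the largest initial subinterval of $[0,T]$ on which $\Delta\le1$. For $x\in\mathcal G$ and $t\le t^*$, we have $X_t(x)\in B_{R_1}$. As long as $|X_t(x)-Y_t(x)|\le r$, the token is at distance more than $r$ from $\Sigma$. There $E$ vanishes and \eqref{eq:readerr} applies. Gr\"onwall's inequality gives $|X_t(x)-Y_t(x)|\le r^2e^{C_1T}$, which is less than $r$ for small $r$. So the condition persists on $[0,t^*]$, and for $x\in\mathcal G$
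\begin{equation}\label{eq:good}
\int_0^{t^*}\big|\dot X_t-v_z(X_t,\mu_t)-b_t(X_t)\big|\,dt\le r^2 .
\end{equation}

Let $X_t^\circ$ equal $X_t$ on $\mathcal G$ and $\bar X_t$ elsewhere, and put $\mu_t^\circ=(X_t^\circ)_\#\mu$. For $t\le t^*$ this measure is supported in $B_{R_1}$. By \eqref{eq:bad}, $\Wass_1(\mu_t,\mu_t^\circ)\le C_2r\operatorname{diam}\Omega^*$. For small $r$, Lemma~\ref{lem:reg}(iii) gives
\begin{equation}\label{eq:hybrid}
\sup_{x\in\Omega^*}|v_z(x,\mu_t)-v_z(x,\mu_t^\circ)|\le\delta .
\end{equation}
In particular, $|v_z(\cdot,\mu_t)|+|b_t|\le M$ on $\Omega^*$ for $t\le t^*$.

\medskip
{\bf Step 6: The clock is accurate.} We claim that
\begin{equation}\label{eq:clock}
\sup_x|b_t(x)-g_{z,\tau}(\mu,t,x)|\le\delta\qquad\text{for }t\le t^* .
\end{equation}
For $\tau=0$ both terms vanish, so let $s=1$. Consider a token as in (T3), with gate $ct_k$ and height $u(t)$, for $t\le\min(t^+,t^*)$. By \eqref{eq:readerr} and Step 5, the term $v_z+\cA_{z,\tau}$ displaces it by at most $MT+1$. Since $\Gamma_d\ge0$ along it and $c\eta\le1$,
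\[
u(t)\ge ct-(R_0+MT+2)>-h .
\]
Hence $\Gamma_d=0$ along it until it first reaches the gate, and until then $u(t)\le ct+R_0+MT+1$. By the choice of $c$, for every $t\le t^*$,
\[
t^+\le t\ \Longrightarrow\ t\ge t_k-T/J,\qquad\qquad t<t^+\ \Longrightarrow\ t<t_k+T/J .
\]
So the clock tokens contribute to $\hat\mu_t(\{\xi_1\})$ a mass within $3\kappa r^{d-1}/J+O(\eta)$ of $\kappa r^{d-1}t/T$. Adding the sampling columns, we find
\[
\big|r^{1-d}\hat\mu_t(\{\xi_0\})-1\big|\le\frac1J,\qquad
\big|r^{1-d}\hat\mu_t(\{\xi_i\})-w_i^*(\mu,t)\big|\le\frac{4\kappa}J+O(\eta r^{1-d})\quad(i\ge1).
\]
For small $\eta$ this yields $|w(t)-w^*(\mu,t)|_\infty\le8\kappa/J\le\delta_1$. Now \eqref{eq:clock} follows from \eqref{eq:decode}.

\medskip
{\bf Step 7: Conclusion.} We have $\|X_t^\circ-\bar X_t\|_\infty=\Delta(t)$. Combine \eqref{eq:ideal}, \eqref{eq:good}, \eqref{eq:hybrid}, \eqref{eq:clock} and \eqref{eq:lip}, and take $r^2\le\delta$. This gives
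\[
\Delta(t)\le(2T+1)\delta+3\Lambda\int_0^t\Delta(t')\,dt'\qquad\text{for }t\le t^* .
\]
Hence $\Delta\le\eps/2<1$ on $[0,t^*]$, and so $t^*=T$. By \eqref{eq:bad},
\[
\int|X_t-\bar X_t|\,d\mu\le\eps/2+C_2r\operatorname{diam}\Omega^*\le\eps
\]
for small $r$. None of the conditions imposed on $r$ involves the heads, $\eta$ or $S$, so the choices can be made in the stated order.
\end{proof}

\section{Lifting Segments to Paths of Blocks}\label{sec:lift}

\begin{theorem}[Approximate lifting]\label{thm:lift}
Let $Z$ be a compact metric space, let $z\mapsto\rho_z\in\Prob_3(\Theta)$ and $z\mapsto\gamma_z\in\cY$ be continuous, and let $\eps>0$. There is a continuous family $\rho_{z,\tau}\in\Prob_3(\Theta)$ with $\rho_{z,0}=\rho_z$ and
\[
\big\|\cR(\rho_{z,\tau})-(1-\tau)\cR(\rho_z)-\tau\gamma_z\big\|\le\eps\qquad\text{for all }z\in Z,\ \tau\in[0,1].
\]
Its velocity is obtained by adding finitely many fixed units with continuous coefficients:
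\begin{equation}\label{eq:add}
v_{\rho_{z,\tau}}=v_{\rho_z}+\sum_{k=1}^Ha_k(z,\tau)\,U(\cdot,\cdot,\theta_k).
\end{equation}
\end{theorem}

\begin{proof}
We may assume $\eps<1$. Apply Proposition~\ref{prop:open} and Theorem~\ref{thm:loop} with accuracy $\eps/4$. Concatenate four paths of fields: the constant path at $v_{\rho_z}$, the segment from $v_{\rho_z}$ to $v_z$, the path $s\mapsto v_z+sE$, and the path $\tau\mapsto v_z+E+\cA_{z,\tau}$. Along the first three, the response stays within $\eps/4$ of $\cR(\rho_z)$. Along the fourth, it stays within $\eps/2$ of $\gamma_{z,\tau}$.

Run the first three paths during $[0,\tau_0]$, and the fourth at constant speed during $[\tau_0,1]$. If $\tau_0$ is small, the response at parameter $\tau$ is within $3\eps/4$ of $\gamma_{z,\tau}$.

Each of these fields is the sum of $v_{\rho_z}$, a combination of fixed heads, and a function $G_{z,\tau}$ of $x$ alone. Their trajectories lie in a common ball $B_{R-1}$, and they satisfy \eqref{eq:lip} with a common constant. The functions $G_{z,\tau}$ form a compact subset of $C(B_R;\R^d)$. By Assumption~\ref{ass:arch}, $\sigma$ is continuous and not a polynomial, so the functions $F(\cdot,\theta)$ span a dense subspace of this space \cite{leshno}. By Lemmas~\ref{lem:family} and \ref{lem:stab}, we may replace $G_{z,\tau}$ by a combination of fixed feed-forward units at a cost of $\eps/4$.

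The resulting fields have the form \eqref{eq:add}, with $a_k=0$ for all small $\tau$. They are realized by
\begin{equation}\label{eq:measure}
\rho_{z,\tau}=\Big(1-\frac\tau2\Big)\big(\mathsf m_{1/(1-\tau/2)}\big)_\#\rho_z+\frac\tau{2H}\sum_{k=1}^H\delta_{\theta_k(z,\tau)},
\qquad \theta_k(z,\tau)=\mathsf m_{2Ha_k(z,\tau)/\tau}(\theta_k).
\end{equation}
This family is continuous in $\Wass_3$ and starts at $\rho_z$.
\end{proof}

\section{Topological Convexity of the Risk}\label{sec:main}

\subsection{Proof of the main theorem}
A continuous map $f:X\to Y$ is a \emph{fine homotopy equivalence} if, for every open cover $\mathcal U$ of $Y$, there is a continuous $f':Y\to X$ with two properties. First, $f\circ f'$ is homotopic to $\id_Y$ by a homotopy each of whose tracks lies in a member of $\mathcal U$. Second, $f'\circ f$ is homotopic to $\id_X$ by a homotopy each of whose tracks lies in the preimage of a member of $\mathcal U$. We use three classical results.
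\begin{enumerate}[label=(F\arabic*)]
\item A relatively open subset of a convex subset of a normed space is an absolute neighborhood retract. If it is nonempty and every map of a sphere $S^k$, $k\ge0$, into it is null-homotopic, then it is contractible and an absolute extensor for metric spaces \cite[Ch.~6]{sakai1}.
\item A separable closed convex subset of a Banach space that is not locally compact is homeomorphic to $\ell_2$ (Klee, Dobrowolski and Toru\'nczyk; see \cite{dt} and \cite[Theorem~1]{banakh}).
\item If $f:X\to Y$ is a fine homotopy equivalence between $\ell_2$-manifolds and $\mathcal U$ is an open cover of $Y$, there is a homeomorphism $\Phi:X\to Y$ such that, for each $x$, the points $f(x)$ and $\Phi(x)$ lie in a common member of $\mathcal U$ (Ferry \cite{ferry}; see also \cite[Ch.~2]{sakai2}).
\end{enumerate}

\begin{lemma}\label{lem:hilbert}
Both $\Prob_3(\Theta)$ and $\cY$ embed affinely as closed convex subsets of Banach spaces, and both are homeomorphic to $\ell_2$.
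\end{lemma}

\begin{proof}
On finite nonnegative measures, the bounded-Lipschitz norm induces a complete separable metric for weak convergence. The map $\rho\mapsto(1+|\theta|^3)\rho$ is a homeomorphism from $\Prob_3(\Theta)$ onto the closed convex set $\{m\ge0:\int(1+|\theta|^3)^{-1}dm=1\}$. Fix $\theta_0\ne0$ and a small $a>0$. The measures $(1-ak^{-3})\rho+ak^{-3}\delta_{k\theta_0}$, $k\ge1$, stay close to $\rho$ and have no convergent subsequence. So $\Prob_3(\Theta)$ is not locally compact.

The space $\cY$ is convex, complete and separable, and its distance comes from a norm. Given $\gamma\in\cY$, translate the second variable of $\gamma(\mu,t)$ by $a\sin(kt)e_1$. This gives a sequence within distance $a$ of $\gamma$ with no convergent subsequence. Now apply (F2).
\end{proof}

\begin{proposition}[Preimages of convex sets]\label{prop:contract}
For every nonempty convex open $O\subset\cY$, the set $\cR^{-1}(O)$ is nonempty, contractible, and an absolute extensor for metric spaces.
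\end{proposition}

\begin{proof}
Fix $\gamma\in O$. Theorem~\ref{thm:lift}, with $Z$ a point and $\tau=1$, shows that $\cR^{-1}(O)$ is nonempty.

Let $z\mapsto\rho_z$ be a map from $S^k$ to $\cR^{-1}(O)$. Since $\Prob_3(\Theta)$ is convex, it extends to the ball $Z$ bounded by $S^k$. Put $\gamma_z=\gamma$ and
\[
Z'=(S^k\times[0,1])\cup(Z\times\{1\}).
\]
By convexity, the points $\gamma_{z,\tau}$ with $(z,\tau)\in Z'$ form a compact subset of $O$. For small $\eps$, the family of Theorem~\ref{thm:lift} therefore maps $Z'$ into $\cR^{-1}(O)$. The set $Z'$ is a topological ball with boundary $S^k\times\{0\}$, so the given map is null-homotopic in $\cR^{-1}(O)$. Apply (F1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (iii) is Proposition~\ref{prop:contract} with $O=\{\cJ<c\}$.

Next we show that $\cR$ is a fine homotopy equivalence. This is a standard carrier argument (compare \cite{haver,nagorko}), which we include. Let $\mathcal U$ be an open cover of $\cY$. Every open cover of a separable metric space has a star-finite refinement. Hence there is a locally finite closed cover $(C_i)$ of $\cY$, each member of which meets only finitely many others, such that $C_i\subset O_i$ for a convex open set $O_i$ contained in a member of $\mathcal U$.

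Let $P$ be a metric space and $q:P\to\cY$ a continuous map, and put $P_i=q^{-1}(C_i)$. Call a continuous map from a subset of $P$ to $\Prob_3(\Theta)$ \emph{carried} if it sends the points of $P_i$ into $\cR^{-1}(O_i)$, for every $i$. We claim that a carried map on a closed set $P'\subset P$ extends to a carried map on $P$.

For a finite index set $I$, write $P_I=\bigcap_{i\in I}P_i$ and $O_I=\bigcap_{i\in I}O_i$. We define the map on each nonempty $P_I$ by induction on the finite number of sets $I'\supsetneq I$ with $P_{I'}\ne\emptyset$. At that stage it is already defined on the closed set $(P'\cap P_I)\cup\bigcup_{I'\supsetneq I}P_{I'}$, with values in $\cR^{-1}(O_I)$. Proposition~\ref{prop:contract} extends it to $P_I$. The pieces agree because $P_I\cap P_{I'}=P_{I\cup I'}$, and local finiteness gives continuity. This proves the claim.

With $P=\cY$, $q=\id$ and $P'=\emptyset$, we get a map $f'$ such that $\cR(f'(C_i))\subset O_i$. The linear homotopy from $\cR\circ f'$ to the identity has its tracks in the sets $O_i$. Now take $P=\Prob_3(\Theta)\times[0,1]$ and $q(\rho,\tau)=\cR(\rho)$. The map equal to $\rho$ at $\tau=0$ and to $f'(\cR(\rho))$ at $\tau=1$ is carried. Its extension is the second required homotopy.

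Finally, apply (F3) and Lemma~\ref{lem:hilbert} to a cover of $\cY$ by open sets of diameter at most $\eps$, and put $\Psi=\Phi^{-1}$. This proves (i). For (ii), require in addition that $\cJ$ oscillate by at most $\eps$ on each member of the cover.
\end{proof}

\subsection{Barriers for the free energy}
Mean-field Langevin training is the gradient flow of
\[
\mathcal F_{\lambda,\beta}(\rho)=\cL(\rho)+\frac\lambda2\int|\theta|^2\,d\rho+\beta\Ent(\rho),\qquad \Ent(\rho)=\int\rho\log\rho .
\]
The barrier between a fixed initial state and the nearly optimal blocks vanishes with the regularization.

\begin{corollary}\label{cor:free}
Let $\cJ$ be continuous, convex and bounded below, and let $\rho_0\in\Prob_3(\Theta)$ have finite entropy. For every $\eps>0$ there is a continuous path $(\rho_\tau)$ starting at $\rho_0$ such that, for all sufficiently small $\lambda,\beta\ge0$,
\[
\mathcal F_{\lambda,\beta}(\rho_\tau)\le(1-\tau)\,\mathcal F_{\lambda,\beta}(\rho_0)+\tau\inf\cJ+\eps\qquad\text{for all }\tau\in[0,1].
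\]
\end{corollary}

\begin{proof}
Choose $\gamma$ with $\cJ(\gamma)\le\inf\cJ+\eps/4$, and lift the segment from $\cR(\rho_0)$ to $\gamma$ by Theorem~\ref{thm:lift}. In \eqref{eq:measure}, replace the Dirac masses by uniform laws on balls of a small fixed radius. The segment is compact and $\cJ$ is continuous and convex. So we can arrange that $\cL(\rho_\tau)\le(1-\tau)\cL(\rho_0)+\tau\inf\cJ+\eps/2$. Along this path the second moments are bounded, and the entropy is bounded above by convexity. The claim follows for small $\lambda$ and $\beta$.
\end{proof}

\subsection{Finitely many tokens and heads}
For the readout \eqref{eq:readout}, let $\cL_N[v]$ be the risk of the field $v$ when each input $\mu$ is replaced by the empirical measure of $N$ independent samples from it.

\begin{corollary}[Mode connectivity for long inputs]
Let $\ell(\cdot,y)$ be convex and Lipschitz, uniformly in $y$. Let $\rho_0,\rho_1$ be finitely supported blocks, and let $\eps>0$. There are $N_0$, finitely many units $\theta_k$, and a continuous path $v^\tau=\sum_ka_k(\tau)U(\cdot,\cdot,\theta_k)$ from $v_{\rho_0}$ to $v_{\rho_1}$ such that
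\[
\cL_N[v^\tau]\le(1-\tau)\,\cL_N[v^0]+\tau\,\cL_N[v^1]+\eps\qquad\text{for all }N\ge N_0,\ \tau\in[0,1].
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:lift} with $Z=[0,1]$, $\rho_z=(1-z)\rho_0+z\rho_1$ and $\gamma_z=(1-z)\cR(\rho_0)+z\cR(\rho_1)$. Follow the three sides $z=0$, $\tau=1$ and $z=1$ of the square, traversing the first and the last in a short time. On those two sides $\gamma_{z,\tau}$ is constant. The response of the resulting path thus follows the segment from $\cR(\rho_0)$ to $\cR(\rho_1)$ as closely as we wish. By convexity, we get the inequality for $\cL$ with $\eps/2$ in place of $\eps$.

By \eqref{eq:add}, the path involves finitely many units with bounded coefficients. Propagation of chaos for bounded parameters \cite[Theorem~4.2]{liuherty} shows that $\cL_N\to\cL$ uniformly along it.
\end{proof}

The exact statement of Theorem~\ref{thm:main}(iii) does not extend to atomic inputs.

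\begin{proposition}[Spurious valleys with $N$ tokens]\label{prop:finite}
Let Assumption~\ref{ass:arch} hold and let $N\ge2$. There are an input with $N$ tokens and a continuous convex loss functional for which some strict sublevel set of $\cL$ has at least $N!$ components. On at least $N!-1$ of them, $\cL$ is bounded away from its minimum.
\end{proposition}

\begin{proof}
Let $\mu=\frac1N\sum_i\delta_{x_i}$, where the mutual distances lie in $[1,\Delta]$. Put $a=1/(6N\Delta)$ and
\[
\cL(\rho)=\Wass_1(\mu_T,\mu)+a\int|X_T(x)-x|\,d\mu(x).
\]
This is a continuous convex function of the response, and its minimum is $0$. If $\cL(\rho)<1/(3N)$, Birkhoff's theorem gives a permutation $\varsigma$ with $|X_T(x_i)-x_{\varsigma(i)}|<1/3$ for all $i$. This permutation is unique and locally constant in $\rho$.

Every permutation of the points $x_i$ is realized exactly by the time-$T$ flow of a feed-forward network \cite[Theorem~2.4 and Remark~2.6]{llz}. Such a block has $\cL\le a\Delta<1/(3N)$, so every $\varsigma$ occurs. If $\varsigma\ne\id$, two tokens move by at least $2/3$, and $\cL\ge a/N$.
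\end{proof}

\section{Discussion, Open Problems and Conclusion}

\paragraph{What remains of the convexity gap.} Under our assumptions, depth and weight sharing add no topology to the strict sublevel sets of a convex loss. This does not yet give convergence of training. The homeomorphism $\Psi$ is not explicit and need not respect the Wasserstein metric. Theorem~\ref{thm:main} also permits local minima that can be left along a path on which the risk rises arbitrarily little. Corollary~\ref{cor:free} fixes the initial state before the regularization, so it makes no claim about all stationary states at given $\lambda$ and $\beta$.

\paragraph{Architecture and inputs.} The feed-forward network writes the memory, and it cannot simply be removed. Attention without biases commutes with $x\mapsto-x$, so it maps symmetric inputs to symmetric outputs. We do not know whether an equivariant version of the theorem holds for attention alone. The cases $d\le2$, singular non-atomic inputs, and causal masks also remain open.

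\paragraph{Dependence on $N$ and $H$.} The construction uses large weights and thin columns, and we have not estimated how many heads and tokens it needs. It would be useful to know how fast the barriers decay as these two numbers grow.

\paragraph{Conclusion.} In dimension at least three and on compact families of continuous input densities, the response map of a shared attention and feed-forward block is a uniform limit of homeomorphisms onto a convex set. The convexity of a single layer thus has a counterpart at every depth. It is exact for the homotopy type of strict sublevel sets, and it holds to any accuracy for the risk itself.

\end{document}
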